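# On the Optimality of the O(1/n) Convergence Rate of the Auxiliary Problem Principle: A Quadratic Lower Bound for Deterministic Communication between Two Areas

Claude

*Autonomous unpublished manuscript*

**Abstract:** The auxiliary problem principle solves a two-area convex program with $r$ coupling constraints at the rate $O(1/n)$. For large $r$, we prove that no deterministic method exchanging at most $c_1r^2$ bits has a better worst-case order of convergence, where $c_1>0$ is an absolute constant. The local computations and the contents of the messages are unrestricted. It follows that the deterministic communication complexity of normalized accuracy $\varepsilon$ is $r\min\{r,1/\varepsilon\}$, up to factors polylogarithmic in $r/\varepsilon$. In particular, deterministic minimization of the sum of two Lipschitz convex functions on the cube $[-1,1]^r$ to accuracy $1/r$ requires $\Omega(r^2)$ bits. Up to logarithms, this closes the gap between linear and quadratic dependence on the dimension left by Tsitsiklis and Luo in 1987. Randomized methods are not covered.

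**Keywords:** auxiliary problem principle; convergence rate; communication complexity; lower bound

## 1. Introduction

Cohen's auxiliary problem principle (APP) [1] lets neighbouring power systems compute a joint dispatch by exchanging boundary quantities in place of their models [2]. For two areas, the problem has the form

$$\theta^*=\min\{f(x_1)+g(x_2)\mid Ax_1+Bx_2=0,\ x_1\in\Omega_1,\ x_2\in\Omega_2\}.\tag{1}$$

Here $f,g$ are finite convex functions, $\Omega_1,\Omega_2$ are nonempty compact convex sets, and $A,B$ have $r$ rows. Area 1 knows $(f,A,\Omega_1)$ and area 2 knows $(g,B,\Omega_2)$. With $d^j=Ax_1^j+Bx_2^j$ and $\beta>2c>0$, the APP iteration is

$$\begin{aligned}
x_1^{j+1}&\in\arg\min_{x_1\in\Omega_1}\{f(x_1)+\tfrac\beta2\|A(x_1-x_1^j)\|^2-\langle\lambda^j-cd^j,Ax_1\rangle\},\\
x_2^{j+1}&\in\arg\min_{x_2\in\Omega_2}\{g(x_2)+\tfrac\beta2\|B(x_2-x_2^j)\|^2-\langle\lambda^j-cd^j,Bx_2\rangle\},\\
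\lambda^{j+1}&=\lambda^j-cd^{j+1}.
\end{aligned}\tag{2}$$

Norms are Euclidean or spectral unless marked otherwise. Let $\mathcal P_r(R)$ be the class of problems (1) having a solution with $\|Ax_1^*\|\le R$. For a price $\Lambda>0$, the error of $(x_1,x_2)\in\Omega_1\times\Omega_2$ is

$$\mathcal E=f(x_1)+g(x_2)-\theta^*+\Lambda\|Ax_1+Bx_2\|.\tag{3}$$

The estimate of Ren and Chen [3] gives $\mathcal E=O(R\Lambda/n)$ for the average of $n$ iterates, with suitable parameters. However, Cohen's principle permits many other auxiliary problems, and an area can compute anything it likes from its own model. It is therefore natural to ask whether another scheme converges faster without communicating about as much as the models contain.

In 1987, Tsitsiklis and Luo [4] studied deterministic two-party minimization of a sum of Lipschitz convex functions of $r$ variables. They proved a lower bound of order $r\log(1/\varepsilon)$ bits and an upper bound $O(r^2\log^2(r/\varepsilon))$, and left the gap open. In 2015, Arjevani and Shamir [5] proved round lower bounds under a structural assumption on the algorithm. Without that assumption they obtained a quadratic bound for a single round, and they asked for bounds covering many rounds. A quadratic one-way bound also appears in [6]. In 2020, Vempala, Wang and Woodruff [7] proved quadratic bounds for the exact solution of linear systems. Sharp bounds for approximate solutions are known when the data are accessed through first-order or matrix–vector oracles [8–11], but these do not apply to an area that sees its whole matrix.

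Our aim is to remove the restrictions on the messages and on the interaction. A *protocol* is a deterministic exchange of bits. The transcript so far determines who speaks next, and each bit is a function of the speaker's data and that transcript. Each area finally outputs a point of its own set $\Omega_i$. A *message* is a maximal run of bits from one area. If the messages have lengths $\ell_1,\ell_2,\dots$, the *load* of the transcript is

$$\sum_j\min\{1,\ell_j/r\}.\tag{4}$$

The load is at most the number of messages, and at most the number of bits divided by $r$.

Our main result, Theorem 1, concerns large $r$. It states that a protocol with load at most $N\ge1$ and at most $c_1r^2$ bits has error at least $c_1R\Lambda/N$ on some problem in $\mathcal P_r(R)$. Theorem 2 gives upper bounds that match up to logarithms. Theorems 3 and 4 treat the Tsitsiklis–Luo problem and strongly convex quadratics.

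The difficulty is that an approximate common point, or a separating hyperplane, can be described with $O(r\log r)$ bits. We must therefore show that short certificates are hard to find. Our adversary keeps an unfinished primal certificate and an unfinished dual certificate throughout the protocol, and can complete either one at the end.

The method borrows three ideas. Fixing the parts of an input that have become predictable comes from query-to-communication lifting [12–14]. The certificates follow a recurrence resembling Golub–Kahan bidiagonalization [15], in the spirit of resisting oracles [8]. Their sizes are controlled by the symmetric rank-one formula of quasi-Newton methods [16]. We implement that control inside an arbitrary protocol by means of Borell's reverse hypercontractivity [17].

## 2. The Analysis of a General Protocol

In this section we construct the adversary. We fix three absolute constants in order: a small $\delta>0$, a number $a>0$ small compared with $\delta^2$, and a number $\varrho>0$ small in terms of both. Let $r$ be sufficiently large and put

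$$k=\lfloor\varrho r\rfloor,\qquad M=e^{ak}.$$

Constants in $O(\delta)$ do not depend on $\delta,a,\varrho$, whereas constants $C$ may. We write $P_H$ for the orthogonal projection onto $H$, and we use standard Gaussian concentration and covering estimates [18].

Let $\mathcal S_0$ be the set of $r\times k$ matrices whose singular values lie in $[(1-\delta)\sqrt r,(1+\delta)\sqrt r]$. Its standard Gaussian measure is at least $1/2$. In this section area $j$ holds $X_j\in\mathcal S_0$, and its bits are Borel functions of $X_j$. The inputs consistent with a transcript form a product of two sets, which the adversary may shrink further.

A *position* $(\mathcal S,H,L)$ consists of subspaces $H\subseteq\mathbb R^r$, $L\subseteq\mathbb R^k$ and a Borel set $\mathcal S\subseteq\mathcal S_0$ on which $P_HX$ is constant and $XL\subseteq H$. The *free part* $X^\circ=P_{H^\perp}X$ vanishes on $L$, so we regard it as a map $L^\perp\to H^\perp$. Let $\gamma$ be the standard Gaussian measure on such maps. We write $\gamma(\mathcal S)$ for the measure of the set of free parts, and require it to be positive. Thus $\gamma$ always refers to the subspaces of the position in question.

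For subspaces $Q\subseteq L^\perp$ and $J\subseteq H^\perp$, a *$(Q,J)$-slice* is a subset of $\mathcal S$ obtained by prescribing $X^\circ|_Q$ and $P_JX^\circ$. Its measure is the Gaussian measure in the remaining entries. The position is *regular* if every slice with $\dim Q\le2$ and $\dim J\le1$ has measure at most $M\gamma(\mathcal S)$.

**Lemma 1.** *Let $(\mathcal S,H,L)$ be a position.*

*(i) For any $Q,J$, there is a position $(\mathcal S',H+J+XQ,L+Q)$ with $\mathcal S'\subseteq\mathcal S$ and $\gamma(\mathcal S')\ge\gamma(\mathcal S)$. Here $XQ$ is the same for all $X\in\mathcal S'$.*

*(ii) For some integer $t\ge0$, there is a regular position $(\mathcal S',H',L')$ with $\mathcal S'\subseteq\mathcal S$, $H'\supseteq H$, $L'\supseteq L$ and $\gamma(\mathcal S')\ge M^t\gamma(\mathcal S)$. Each of the two dimensions increases by at most $3t$.*

**Proof of Lemma 1.** By Fubini's theorem, some $(Q,J)$-slice has measure at least $\gamma(\mathcal S)$. On this slice $XQ$ is fixed. A second application of Fubini's theorem fixes $P_{H+J+XQ}X$ without decreasing the measure. This proves (i).

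If a position is not regular, apply the second step to a slice that violates regularity. The measure grows by a factor of at least $M$, and each dimension grows by at most 3. Since measures never exceed 1, repetition ends in a regular position. □

Take a unit vector $u\perp L$, a number $0\le\sigma\le\sqrt{k/r}$ and a vector $\omega\perp H$. The *tilted measure* $\tilde\gamma$ with parameters $(u,\sigma,\omega)$ is obtained from $\gamma$ by giving $X^\circ u$ the law $\mathcal N(\sqrt k\,\omega,(1-\sigma^2)I)$ on $H^\perp$. The columns orthogonal to $u$ remain independent standard Gaussians.

**Lemma 2.** *Let $(\mathcal S,H,L)$ be regular.*

*(i) If an event $E$ depends only on $X^\circ v$ for one vector $v\perp L$, or only on $(X^\circ)^Tw$ for one vector $w\perp H$, then $\tilde\gamma(\mathcal S\cap E)\le M\gamma(\mathcal S)\tilde\gamma(E)$.*

*(ii) If $\|\omega\|\le2$, then $\tilde\gamma(E)\le e^{3k}\gamma(E)^{1/2}$ for every event $E$. For $E\subseteq\mathcal S$, also $\tilde\gamma(E)\le e^{3r}\gamma(E)$.*

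*(iii) If $\sqrt k\,\omega$ is drawn from $\mathcal N(0,\sigma^2I)$ on $H^\perp$, then $\tilde\gamma(\mathcal S)\ge M^{-2}\gamma(\mathcal S)$ except with probability at most $e^{-ar/4}$.*

**Proof of Lemma 2.** For (i), condition on $X^\circ u$ and the vector determining $E$. The conditional laws under $\gamma$ and $\tilde\gamma$ coincide. By regularity they give $\mathcal S$ measure at most $M\gamma(\mathcal S)$.

For (ii), a Gaussian integration gives

$$\int\Big(\frac{d\tilde\gamma}{d\gamma}\Big)^2d\gamma=(1-\sigma^4)^{-(\dim H^\perp)/2}\exp\frac{k\|\omega\|^2}{1+\sigma^2}\le e^{5k}.$$

The Cauchy–Schwarz inequality yields the first bound. On $\mathcal S$, the density is at most $(1-\sigma^2)^{-r/2}\exp(\|X^\circ u\|^2/2)\le e^{3r}$, which yields the second.

For (iii), let $\psi(x)$ be the measure of the slice $X^\circ u=x$, divided by $\gamma(\mathcal S)$. Then $\int\psi=1$ and $\psi\le M$, so $\|\psi\|_{1/2}\ge1/M$. If $\sqrt k\,\omega=\sigma x$, then

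$$\frac{\tilde\gamma(\mathcal S)}{\gamma(\mathcal S)}=T_\sigma\psi(x):=\mathbb E\,\psi(\sigma x+\sqrt{1-\sigma^2}\,x'),$$

where $x'$ is standard Gaussian. Borell's inequality [17] states that, for nonnegative functions on Gaussian space, $\|T_\sigma\psi\|_q\ge\|\psi\|_p$ whenever $q\le p<1$ and $\sigma^2\le(1-p)/(1-q)$.

Take $p=1/2$ and $q=-m$, where $m=r/(2k)-1$. We obtain $\int(T_\sigma\psi)^{-m}\le M^m$. By Markov's inequality, the event $T_\sigma\psi<M^{-2}$ has probability at most $M^{-m}\le e^{-ar/4}$. □

The adversary works in *stages*. In each stage one area is *active*, with matrix $X$, and the other is *passive*, with matrix $Y$. A stage consists of:

- an active position $(\mathcal A,H,L)$;
- a regular passive position $(\mathcal B_0,H,K)$, and a Borel subset $\mathcal B\subseteq\mathcal B_0$ of remaining inputs;
- vectors $\alpha,\eta,h\perp L$ with $\|h\|\le1$, and a vector $\omega\perp H$;
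- a unit vector $u$ in $W=(K+Y^TH)^\perp$, a subspace that is constant on $\mathcal B_0$.

For every $X\in\mathcal A$ we require

$$\|X^\circ v\|\ge(1-\delta)\sqrt r\|v\|\quad(v\perp L),\qquad\|P_HX\alpha\|\le3\sqrt k\|\alpha\|,\tag{5}$$

$$\|X^\circ h/\sqrt r-\omega\|\le\delta.\tag{6}$$

In particular, $\|\omega\|\le2$. For the passive tilted measure with parameters $(u,\|h\|\sqrt{k/r},\omega)$, we require

$$\tilde\gamma(\mathcal B)\ge M^{-3}\gamma(\mathcal B_0).\tag{7}$$

The stage is *fresh* if (7) holds with $M^{-2}$. Its *weight* is $\Phi=\gamma(\mathcal A)\gamma(\mathcal B_0)$. The next lemma exchanges the roles of the areas.

**Lemma 3.** *Given a stage, apply Lemma 1(i) to the active position with $Q=\operatorname{span}\{\alpha,\eta,h\}$ and $J=0$. Then apply Lemma 1(ii), obtaining an integer $t$ and a regular position $(\mathcal A_0,H',L')$. Suppose that $H',L',K$ have dimension at most $ak$. Put*

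$$S=X^TY/\sqrt{rk},\qquad\Gamma=I+hh^T.$$

*There are vectors $\alpha',\xi'\perp K$ with $\langle\alpha',\xi'\rangle=\langle\alpha,\eta\rangle$ and*

$$\|\alpha'\|^2=\eta^T\Gamma^{-1}\eta+O(\delta)\|\eta\|^2,\qquad\|\xi'\|^2=\alpha^T\Gamma\alpha+O(\delta)\|\alpha\|^2,\tag{8}$$

*for which the following holds. Given any $\eta',h^*\perp K$ with $\|h^*\|\le1$, there is a fresh stage with passive position $(\mathcal A_0,H',L')$, active position $(\mathcal B',H',K)$ and vectors $\alpha',\eta',h'$. Here $\mathcal B'\subseteq\mathcal B$, $\|h'-h^*\|\le\delta$, and the new weight is at least $e^{-Cr}M^t\Phi$. On $\mathcal A_0\times\mathcal B'$,*

$$P_{L'}S\alpha'=\eta,\qquad P_{K^\perp}S^T\alpha=\xi'.\tag{9}$$

**Proof of Lemma 3.** *Step 1: restricting the passive inputs.* Put

$$J=H'\cap H^\perp,\qquad G=P_JY/\sqrt k,\qquad D=I_J+(P_J\omega)(P_J\omega)^T.$$

Choose a unit vector $u'\perp L'+X^TH'$, where $X\in\mathcal A_0$. Choose a $\delta$-net $\mathcal H$ of the unit ball of $K^\perp$ with at most $(3/\delta)^k$ points. Let $\mathcal B_1$ consist of the matrices $Y\in\mathcal B$ satisfying three conditions.

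(a) $\|GG^T-D\|\le\delta$ and $\|GP_WG^T-D\|\le\delta$.

(b) $\|P_{H'^\perp}Yv\|\ge(1-\delta)\sqrt r\|v\|$ for all $v\perp K$.

(c) For every $h'\in\mathcal H$, the tilt with parameters $(u',\|h'\|\sqrt{k/r},P_{H'^\perp}Yh'/\sqrt r)$ gives $\mathcal A_0$ measure at least $M^{-2}\gamma(\mathcal A_0)$.

To treat (a), take a $1/4$-net of the unit sphere of $J$ with at most $9^{ak}$ points. For a net point $w$, the vector $(Y^\circ)^Tw$ is Gaussian on $K^\perp$ under $\tilde\gamma$. Its mean is $\sqrt k\langle w,\omega\rangle u$ and its covariance is $I-\sigma^2uu^T$. Since $u\in W$ and $\dim W\ge(1-2a)k$, both $\|G^Tw\|^2$ and $\|P_WG^Tw\|^2$ have expectation within $\delta/4$ of $w^TDw$.

Each of them therefore differs from $w^TDw$ by more than $\delta/2$ with probability at most $2e^{-c'\delta^2k}$, for a numerical constant $c'>0$. If none of these events occurs, (a) holds. By the choice of $a$, their probabilities sum to at most $M^{-4}/4$.

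For (b), it suffices to have the lower bound $(1-\delta/2)\sqrt r$ on a $\delta/4$-net of the unit sphere of $K^\perp$, because $\|Y\|\le(1+\delta)\sqrt r$. Each failure has $\gamma$-probability at most $e^{-c'\delta^2r}$. For (c), each failure has $\gamma$-probability at most $e^{-ar/4}$ by Lemma 2(iii). There are at most $2(12/\delta)^k$ events of these two kinds, and each depends on one vector $Y^\circ v$. By Lemma 2(ii) and the choice of $\varrho$, their $\tilde\gamma$-probabilities sum to at most $M^{-4}/4$.

Apply Lemma 2(i) to each of the above events separately. Together with (7), this gives $\tilde\gamma(\mathcal B_1)\ge\frac12M^{-3}\gamma(\mathcal B_0)$. Lemma 2(ii) then gives $\gamma(\mathcal B_1)\ge e^{-Cr}\gamma(\mathcal B_0)$. By Lemma 1(i) with $Q=0$, there is a position $(\mathcal B_2,H',K)$ with $\mathcal B_2\subseteq\mathcal B_1$ and at least the same measure. On $\mathcal B_2$, the matrix $G$ is constant.

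*Step 2: defining the new vectors.* Let $L_1=L'\cap L^\perp$, which contains $\alpha,\eta,h$. The map

$$Z=P_{H^\perp}X|_{L_1}/\sqrt r:L_1\to J$$

is constant on $\mathcal A_0$. By (5), (6) and the definition of $\mathcal S_0$, we have $Z^TZ=I+O(\delta)$ and $Z^TP_J\omega=h+O(\delta)$. Put $T=Z^TGP_W$. Condition (a) yields

$$TT^T=\Gamma|_{L_1}+O(\delta).\tag{10}$$

If $v\in W$, then $Yv\perp H$. Since $XL\subseteq H$ and $XL'\subseteq H'$, it follows that $P_{L'}Sv=Tv$. Define

$$\alpha'=T^T(TT^T)^{-1}\eta\in W,\qquad\xi'=P_{K^\perp}S^T\alpha.$$

These vectors are constant on $\mathcal A_0\times\mathcal B_2$, because $X\alpha$ is a fixed vector of $H'$. They satisfy (9), and

$$\langle\alpha',\xi'\rangle=\langle S\alpha',\alpha\rangle=\langle\eta,\alpha\rangle.$$

The first estimate in (8) follows from (10). For the second, write

$$\xi'=T^T\alpha+P_{W^\perp}G^TZ\alpha+P_{K^\perp}Y^TP_HX\alpha/\sqrt{rk}.$$

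The first term lies in $W$ and the other two lie in $W^\perp$. By (a), the second term has squared norm at most $2\delta\|Z\alpha\|^2$. By (b),

$$\|P_HYP_{K^\perp}\|^2\le\big((1+\delta)^2-(1-\delta)^2\big)r=4\delta r.$$

Hence, by (5), the third term has squared norm at most $36\delta\|\alpha\|^2$. Now (10) gives the second estimate in (8).

Also $P_{H'}Y\alpha'=\sqrt k\,G\alpha'$, and $\|G\|\le3$ by (a). Together with (b), this proves (5) for the new active area.

*Step 3: choosing the new tilt.* Take $h'\in\mathcal H$ within $\delta$ of $h^*$. Partition the ball of radius 2 in $\mathbb R^r$ into at most $e^{Cr}$ Borel cells of diameter at most $\delta$. Divide $\mathcal B_2$ according to the cell containing $P_{H'^\perp}Yh'/\sqrt r$, and let $\mathcal B'$ be a part of largest measure. Let $\omega'$ be the value of this vector at one member of $\mathcal B'$.

Then (6) holds for the new stage. Condition (c) makes the stage fresh, with all of $\mathcal A_0$ remaining. Multiplying the measure bounds gives the stated weight. □

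The identities (9) are exact, but the estimates (8) have a constant relative error. Left uncorrected, this error could grow exponentially with the number of stages. The following choice of $h^*$ resets it at every stage.

**Lemma 4.** *Suppose that $\langle p,q\rangle=1$, $\|p\|^2,\|q\|^2\le1.01$ and $\tau\in\{5/4,3/2\}$. There is $h^*\in\operatorname{span}\{p,q\}$ with $\|h^*\|\le1$ such that $\Gamma_*=I+h^*h^{*T}$ satisfies*

$$p^T\Gamma_*p=\tau,\qquad q^T\Gamma_*^{-1}q=1/\tau.$$

**Proof of Lemma 4.** Put $v=\tau q-p$. Then $\langle v,p\rangle\ge\tau-1.01$. Since $\|p-q\|^2\le0.02$, we also have $\|v\|\le1.005(\tau-1)+0.142$. For both values of $\tau$, these bounds give $\|v\|^2\le\langle v,p\rangle$. With $h^*=v/\sqrt{\langle v,p\rangle}$ we obtain $\Gamma_*p=\tau q$, which implies both identities. □

Let $b$ be the first coordinate vector of $\mathbb R^k$. The *product* of an input $(X_1,X_2)$ is the matrix $\Sigma=X_1^TX_2/\sqrt{rk}$.

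**Lemma 5.** *There are constants $c_0,C_0>0$ with the following property for large $r$. Let $0\le\nu\le10^{-3}$ and $1\le N\le c_0r$. Suppose that a protocol on $\mathcal S_0\times\mathcal S_0$ always has load at most $N$ and uses at most $c_0r^2$ bits. Then there are two inputs with the same transcript, whose products $\Sigma,\Sigma'$ satisfy*

$$\Sigma(z_0+z_1)=b-\nu y_0+\zeta,\qquad\Sigma'^T(y_0+y_1)=\nu z_0+\zeta',\qquad\langle y_0+y_1,b\rangle=1\tag{11}$$

*for vectors with $y_1,\zeta\perp y_0$ and $z_1,\zeta'\perp z_0$. Moreover, for some $\phi\in[e^{-C_0\nu N},1]$,*

$$\begin{gathered}\|y_0\|^2+\|z_0\|^2\le C_0N,\qquad\nu(\|y_0\|^2+\|z_0\|^2)=1-\phi,\\ \|y_1\|^2,\|z_1\|^2\le7\phi,\qquad\|\zeta\|^2,\|\zeta'\|^2\le r^{-10}\phi.\end{gathered}\tag{12}$$

**Proof of Lemma 5.** The dimension hypothesis of Lemma 3 is checked in Step 4.

*Step 1: the recurrence.* Area 1 is active in the odd stages. Stage $i$ has parameters $\tau_i\in\{5/4,3/2\}$ and $\nu_i\in\{0,\nu\}$. Start with $\alpha_1=\xi_1=b$ and $s_1=\phi_0=1$, and put

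$$\eta_i=\xi_i-\nu_i\alpha_i,\qquad\phi_i=\langle\alpha_i,\eta_i\rangle,\qquad s_{i+1}=\frac1{\tau_is_i}.$$

Lemma 3 supplies $\alpha_{i+1},\xi_{i+1}$. We use $\nu_i\ne0$ only when $s_i\le1$, and maintain

$$\langle\alpha_i,\xi_i\rangle=\phi_{i-1},\qquad\|\alpha_i\|^2\le1.001\,s_i\phi_{i-1},\qquad\|\xi_i\|^2\le1.001\,\phi_{i-1}/s_i.\tag{13}$$

Indeed, (13) gives

$$\phi_i=\phi_{i-1}-\nu_i\|\alpha_i\|^2\ge(1-2\nu_i)\phi_{i-1}.\tag{14}$$

The vectors $p=\alpha_i/\sqrt{s_i\phi_i}$ and $q=\eta_i\sqrt{s_i/\phi_i}$ therefore satisfy the hypotheses of Lemma 4. When forming stage $i$, use the vector $h^*$ from that lemma with $\tau=\tau_i$. Then (8) yields

$$\|\alpha_{i+1}\|^2=(1+O(\delta))s_{i+1}\phi_i,\qquad\|\xi_{i+1}\|^2=(1+O(\delta))\phi_i/s_{i+1}.$$

For small $\delta$, this proves (13) at the next stage.

For the first stage take $H=L=K=0$, $u=b$, $h=h^*$ and $\mathcal B=\mathcal B_0=\mathcal S_0$. This passive position is regular because $M\ge2$. From the active set $\mathcal S_0$, discard the matrices for which $\omega=Xh/\sqrt r$ is exceptional in Lemma 2(iii). Then proceed as in Step 3 of Lemma 3. The result is a fresh stage of weight at least $e^{-Cr}$.

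*Step 2: following the protocol.* While the protocol runs, use $\tau_i=5/4$ and $\nu_i=\nu$, so that $s_i\in\{1,4/5\}$.

When the active area sends a bit, choose a value retaining at least half of $\gamma(\mathcal A)$. When the passive area sends a bit, choose a value retaining at least half of $\tilde\gamma(\mathcal B)$. As soon as the passive area has sent $\lfloor ak\rfloor$ bits in the current stage, exchange roles by Lemma 3. Since stages begin fresh, (7) always holds.

After an exchange, the speaker is active for the rest of its message. A message of length $\ell$ therefore contains at most $\min\{\ell,ak\}$ passive bits. Consequently, the protocol ends in a stage

$$n\le1+rN/\lfloor ak\rfloor\le CN.$$

*Step 3: the two continuations.* Continue from stage $n$ with $\nu_i=0$ for $i>n$. In the first continuation take $\tau_i=5/4$ for even $i>n$ and $\tau_i=3/2$ for odd $i>n$. In the second, reverse these choices. All inputs remaining in either continuation have the same transcript.

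Put $\Sigma_i=\Sigma$ for odd $i$ and $\Sigma_i=\Sigma^T$ for even $i$. Applying (9) at two consecutive exchanges gives, on all inputs remaining afterwards,

$$\Sigma^T\alpha_1=\xi_2,\qquad\Sigma_i\alpha_{i+1}=\xi_i-\nu_i\alpha_i+\xi_{i+2}\quad(i\ge1).\tag{15}$$

The vectors $\alpha_i,\xi_i$ are orthogonal to every earlier $\alpha_j$ of the same parity, because those $\alpha_j$ lie in the current subspace $L$. Define

$$y_0=\sum_{2j-1\le n}(-1)^{j-1}\alpha_{2j-1},\qquad z_0=\sum_{2j\le n}(-1)^{j-1}\alpha_{2j},\qquad\phi=\phi_n.$$

Orthogonality, (13) and (14) give the first line of (12) and the bounds on $\phi$.

In the first continuation, $s_{i+2}=\frac56s_i$ for even $i>n$, and the first such $s_i$ is at most 1. For odd $i$, we have $1/s_i=\tau_{i-1}s_{i-1}$. After $O(\log r)$ further stages, (13) thus gives an index $2m+1$ with $\|\xi_{2m+1}\|^2\le r^{-10}\phi$. Set

$$z_1=\sum_{n<2j\le2m}(-1)^{j-1}\alpha_{2j},\qquad\zeta=(-1)^{m-1}\xi_{2m+1}.$$

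Then $\|z_1\|^2\le1.001\phi\sum_{j\ge0}(5/6)^j\le7\phi$. The alternating sum of (15) over odd $i$ gives the first identity in (11).

The second continuation is symmetric. For a suitable $m$, set

$$y_1=\sum_{n<2j-1<2m}(-1)^{j-1}\alpha_{2j-1},\qquad\zeta'=(-1)^{m-1}\xi_{2m}.$$

The same estimates apply, and the other equations in (15) give the second identity in (11). The third holds because $\alpha_1=b$ is orthogonal to the later odd vectors. Choose one remaining input from each continuation.

*Step 4: the dimensions.* Each continuation has at most $n_*=C(N+\log r)$ stages. Let $t_*$ be the sum of the integers $t$ from Lemma 1(ii) used so far, including the current one. An active bit reduces the weight by at most a factor of 2, and a passive bit leaves it unchanged. Since a product of two measures is at most 1,

$$akt_*\le c_0r^2+Crn_*.$$

Every subspace has dimension at most $3t_*+3n_*$. This is below $ak$ when $c_0$ is small enough and $r$ is large. By induction, every application of Lemma 3 is valid. □

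## 3. The Optimality of the Convergence Rate of APP

We now apply Lemma 5 with $\nu=0$. Throughout this section and the next, put

$$U=\frac{X_1^T}{2\sqrt r},\qquad V=\frac{2X_2}{\sqrt k}.$$

Then $\Sigma=UV$, the singular values of $U$ lie in $[0.4,0.6]$, and $\|V\|\le C$.

**Theorem 1.** *There are absolute constants $c_1>0$ and $r_0$ with the following property. Let $r\ge r_0$, $R>0$ and $N\ge1$. Suppose that a deterministic protocol has load at most $N$ and uses at most $c_1r^2$ bits on $\mathcal P_r(R)$. Then its output satisfies*

$$\|Ax_1+Bx_2\|\ge c_1R/N$$

*on some problem in $\mathcal P_r(R)$ with $f=g=0$. In particular, $\mathcal E\ge c_1R\Lambda/N$. Up to a common scale factor, this problem is a linear feasibility problem with $O(r)$ variables, $O(r)$ constraints and coefficients of $O(\log r)$ bits.*

**Proof of Theorem 1.** By (4), we may assume that $N\le c_1r$. On inputs outside $\mathcal P_r(R)$, stop the protocol before it exceeds either budget, and let the areas output arbitrary points of their sets.

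Round the entries of $U,V$ to multiples of $r^{-10}$, obtaining $\hat U,\hat V$. Take $f=g=0$, $A=I$, $B=-\hat V$ and

$$\Omega_1=\{x\in[-r,r]^r:\|\hat Ux-b\|_\infty\le r^{-2}\},\qquad\Omega_2=[-r,r]^k.\tag{16}$$

The bounds on $U$ show that $\Omega_1$ is nonempty. Let $R_0=\lceil C\sqrt N\rceil$ with $C$ sufficiently large. Run the protocol with both sets scaled by $R/R_0$, and express its outputs in the units of (16).

Append two messages. Area 1 sends its output rounded to multiples of $r^{-2}$. Area 2 announces whether this vector is within $1/(4R_0)$ of $\hat Vx_2$. This adds $O(r\log r)$ bits and at most 2 to the load. Because the data are rounded, all bits are Borel functions of $X_1,X_2$. For small $c_1$, Lemma 5 applies with $\nu=0$ and with $3N$ in place of $N$.

For its first input, put $z=z_0+z_1$. Then $\|z\|,\|\hat Vz\|\le R_0\le r$ and $\|\hat U\hat Vz-b\|\le r^{-2}$. Thus $(\hat Vz,z)$ is feasible, and the scaled problem belongs to $\mathcal P_r(R)$.

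For its second input, put $y=y_0+y_1$. Then $\|y\|\le R_0$ and $\|\hat V^T\hat U^Ty\|\le2r^{-5}$. For all $x_i\in\Omega_i$,

$$\begin{aligned}1&=\langle y,b-\hat Ux_1\rangle+\langle y,\hat U(x_1-\hat Vx_2)\rangle+\langle y,\hat U\hat Vx_2\rangle\\&\le R_0r^{-3/2}+R_0\|x_1-\hat Vx_2\|+2r^{-7/2}.\end{aligned}$$

Since $R_0=O(\sqrt r)$, every such pair has mismatch at least $1/(2R_0)$. The final announcement is therefore negative.

The transcripts coincide, so the announcement is also negative for the first input. The output for that input has mismatch at least $1/(8R_0)$. After scaling, the mismatch is at least $R/(8R_0^2)\ge c_1R/N$. □

Both thresholds in Theorem 1 are attained up to logarithms, one by APP and the other by a cutting-plane method.

**Theorem 2.** *Let $r\ge r_0$ and $0<\varepsilon\le c_1/2$, with $R,\Lambda$ known to both areas. Let $\mathsf B(r,\varepsilon)$ be the least worst-case number of bits with which a deterministic protocol guarantees $\mathcal E\le\varepsilon R\Lambda$ on $\mathcal P_r(R)$. Then*

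$$c_1r\min\{r,\varepsilon^{-1}\}\le\mathsf B(r,\varepsilon)\le Cr\min\{r\log^2(r/\varepsilon),\ \varepsilon^{-1}\log(1/\varepsilon)\}.$$

*Any such protocol using at most $c_1r^2$ bits needs at least $c_1/\varepsilon$ messages.*

**Proof of Theorem 2.** The lower bounds follow from Theorem 1 and (4). For the upper bounds, scale the problem so that $R=\Lambda=1$.

Add the constraints $\|Ax_1\|,\|Bx_2\|\le1$, which retain a solution. Run (2) with $c=1$ and $\beta=3$, starting from zero in the state $v=(Ax_1,Bx_2,\lambda)$. Define

$$\|(v_1,v_2,v_3)\|_*^2=\|v_1\|^2+\|v_2\|^2+\|v_1-v_2\|^2+\|v_3\|^2.$$

Let $\bar v=(Ax_1^*,Bx_2^*,\bar\lambda)$ with $\|\bar\lambda\|\le1$. As in [3, Lemma 5], the optimality conditions of one step from any state $v$ give

$$f(x_1^+)+g(x_2^+)-\theta^*-\langle\bar\lambda,d^+\rangle\le\tfrac12\|\bar v-v\|_*^2-\tfrac12\|\bar v-v^+\|_*^2.$$

For $n$ iterations, transmit each flow using an $n^{-2}$-net of the unit ball, and form the next state from the transmitted values. Each flow costs $O(r\log n)$ bits. States have norm $O(n)$, so each rounding changes the squared distance to $\bar v$ by $O(1/n)$. Summation, convexity and maximization over $\bar\lambda$ give $\mathcal E=O(1/n)$ for the averages. Take $n=\lceil C/\varepsilon\rceil$.

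For the other upper bound, consider the convex 1-Lipschitz functions

$$F_1(w)=\min_{x_1\in\Omega_1}\{f(x_1)+\|Ax_1-w\|\},\qquad F_2(w)=\min_{x_2\in\Omega_2}\{g(x_2)+\|Bx_2+w\|\}.\tag{17}$$

Their sum has minimum at most $\theta^*$ on $[-1,1]^r$. Given a common $w$, the local minimizers in (17) satisfy $\mathcal E\le F_1(w)+F_2(w)-\theta^*$. The cutting-plane protocol of [4] finds an $\varepsilon$-minimizer of such a sum on the cube with $O(r^2\log^2(r/\varepsilon))$ bits. □

## 4. Applications to Two-Party Convex Optimization

In this section area $j$ holds a convex function $F_j$, and area 1 must output an approximate minimizer of $F=F_1+F_2$. We write $F^*$ for the minimum value.

**Theorem 3.** *There is an absolute constant $c_2>0$ such that the following holds for large $r$ and $0<\varepsilon\le c_2$. A deterministic protocol that finds an $\varepsilon$-minimizer on $[-1,1]^r$ for every pair of convex 1-Lipschitz functions uses at least $c_2r\min\{r,1/\varepsilon\}$ bits in the worst case.*

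**Proof of Theorem 3.** We may assume that $\varepsilon\ge1/r$. Apply the protocol to (17), and let area 1 send its output to accuracy $\varepsilon$. This solves $\mathcal P_r(1)$ with $\Lambda=1$ and error at most $3\varepsilon$, using one extra message of $O(r\log r)$ bits. By Theorem 1, the original protocol uses more than $c_1r^2/2$ bits or has load at least $c_1/(3\varepsilon)-1$. Now use (4). □

Measuring the Lipschitz constant in another $\ell_p$ norm changes $\varepsilon$ by at most a polynomial factor in $r$. Hence the quadratic dependence on the dimension in the upper bound of [4] is necessary at inverse polynomial accuracy.

The parameter $\nu$ in Lemma 5 gives a corresponding result for linear rates.

**Theorem 4.** *There are absolute constants $c_3,\kappa_0>0$ such that the following holds for large $r$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/\kappa$. Suppose that a deterministic protocol outputs $w$ with*

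$$F(w)-F^*\le\varepsilon\big(F(0)-F^*\big)$$

*for all quadratics on $\mathbb R^r$ satisfying $I\preceq\nabla^2F_j\preceq\kappa I$. Then, in the worst case, it uses more than $c_3r^2$ bits or has load at least $c_3\sqrt\kappa\log(1/\varepsilon)$. In particular, it uses at least $c_3r\min\{r,\sqrt\kappa\log(1/\varepsilon)\}$ bits.*

**Proof of Theorem 4.** Suppose that the protocol uses at most $c_3r^2$ bits. Let $N\le c_3r$ be the larger of 1 and its worst-case load. Put $\nu=\max\{C_1/\sqrt\kappa,1/r\}$, where $C_1\ge8$ is a large constant. For large $\kappa_0$ and $r$, we have $\nu\le10^{-3}$. Define

$$\begin{aligned}F_1(w)&=\frac1{2\nu}(b-Uw)^T(I-UU^T)^{-1}(b-Uw),\\F_2(w)&=\min_z\Big\{\frac\nu2\|z\|^2+\frac1{2\nu}\|w-Vz\|^2\Big\}.\end{aligned}$$

Then $0\preceq\nabla^2F_1\preceq I/\nu$ and $(\nu/C)I\preceq\nabla^2F_2\preceq I/\nu$. Move $\nu\|w\|^2/(4C)$ from $F_2$ to $F_1$, and multiply both functions by $2C/\nu$. For large $C_1$, this gives an admissible input with the same relative errors. We continue to use the unscaled functions, for which $F(0)\le1/\nu$.

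Minimizing first over $w$ gives

$$F^*=\min_z\Big\{\frac\nu2\|z\|^2+\frac1{2\nu}\|b-\Sigma z\|^2\Big\}\ge\langle y,b\rangle-\frac\nu2\|y\|^2-\frac1{2\nu}\|\Sigma^Ty\|^2\tag{18}$$

for every $y$, by weak duality. Substitute $z=z_0+z_1$ for the first input of Lemma 5 and $y=y_0+y_1$ for the second. By (11), (12) and orthogonality, their optimal values satisfy, respectively,

$$F^*\le\frac12-\frac\phi3,\qquad F^*\ge\frac12+\frac\phi3.\tag{19}$$

Put $\phi_*=e^{-3C_0\nu N}$. To make the bits Borel functions, run the protocol on $U,V$ rounded to a fixed grid, fine enough to change $F^*$ by less than $\phi_*/12$.

Suppose that $\varepsilon/\nu\le\phi_*/8$. The output has norm at most $C/\nu\le Cr$. Area 1 can therefore send a rounded output that changes $F$ by at most $\phi_*/32$, together with its $F_1$-value to the same accuracy. This takes $O(r\log r+r\nu N)$ bits. Area 2 then announces whether the resulting estimate of $F$ is below $1/2$.

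For small $c_3$, Lemma 5 applies to this extended protocol with load bound $3N$, so $\phi\ge\phi_*$. By (19), the announcements for its two inputs differ. This is a contradiction, and hence

$$\varepsilon>\frac\nu8e^{-3C_0\nu N}.\tag{20}$$

If $\nu=1/r$, then $\varepsilon\le r^{-2}$ and $\nu N\le c_3$, contradicting (20) for large $r$. Otherwise $\nu=C_1/\sqrt\kappa\ge8\sqrt\varepsilon$, and (20) gives

$$N>\frac{\sqrt\kappa\log(1/\varepsilon)}{6C_0C_1}.$$

For large $\kappa_0$ this exceeds 1, so $N$ is the worst-case load. □

## 5. Conclusions

For large $r$, the $O(1/n)$ rate of APP is optimal up to a constant among all deterministic two-area methods that exchange at most $c_1r^2$ bits. This holds whatever auxiliary problems, coding schemes or local solvers they use. Up to logarithmic factors, APP uses the least possible communication when $1/\varepsilon\le r$, and cutting planes do so beyond that point.

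These are worst-case statements about general convex models. The hard problems are dense, and a particular power network may be much easier. Since the adversary chooses the input in response to the protocol, the proof does not extend to randomized methods. That extension, and the exact logarithmic factors, are not settled here.
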